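\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\FF}{\mathcal{F}}

\title{Exact minimax risk and optimal designs\\ for regression on a high-dimensional simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed design regression with Gaussian errors is studied on the $d$-dimensional simplex as $d\to\infty$. The regression function is only assumed to have second derivatives bounded by $L$ in the directions of the edges, and the sup-norm risk is minimized over all designs and all estimators. For each $k\in\N$, the minimax risk converges to exactly $L/(4k)$ when the sample size $n$ is of larger order than $d^k\log d$ and of smaller order than $d^{k+1}\log d$. When $n$ is superpolynomial but subexponential in $d$, it is equivalent to $L\log(d/\log n)/(4\log n)$. Both values are attained on Scheff\'e's simplex-lattice design by the Bernstein estimator, which is the Dirichlet-kernel Nadaraya--Watson estimator with the two arguments of the kernel interchanged. In the first regime, every asymptotically optimal design must contain at least order $d^k\log d$ nearly equal blends of $k$ components. In the second, the same constant governs the $L^2$ risk under the least favorable random design. Exact constants are also obtained for classes whose curvature blows up at the boundary.
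\end{abstract}

\section{Introduction}

In many regression problems, the explanatory variables are the proportions of the components of a mixture, such as a soil, an alloy or a microbial community. The regression function is then defined on a simplex. Its dimension $d$ is $2$ for soil texture, but it can be in the hundreds for microbial data.

Kernel smoothers adapted to this domain have been developed over the last few years. Building on the beta kernel of Chen \cite{Chen}, Dirichlet-kernel versions of the Nadaraya--Watson (D-NW) and local linear (D-LL) estimators were studied in \cite{BNE} and \cite{GO}. Daayeb et al.\ \cite{DGKKO} added a version (D-GM) of the Gasser--M\"uller estimator \cite{GM} for fixed designs and asked how the three procedures compare. They obtained the usual rate of convergence for $d\le3$ and ranked the estimators by simulation for $d=2$. Bernstein polynomials offer an older route to the same goal \cite{Stadtmuller,Tenbusch}. In all of these works, $d$ is fixed.

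The classical benchmark for such comparisons is the minimax risk. Its order in fixed dimension is due to Stone \cite{Stone}, and exact constants for the sup-norm loss were found in \cite{Korostelev,Donoho,Bertin}. These results are silent when $\log n=\oo(d)$, because the rate $n^{-2/(d+4)}$ then tends to $1$. On the cube, this reflects a real obstruction. Even without noise, at least $(cd/\delta)^{d/2}$ evaluations are needed to recover, to a small uniform accuracy $\delta$, a function whose partial derivatives up to order two are bounded \cite{Krieg}.

The simplex is known to be more forgiving. Rounding a probability vector to the empirical distribution of $k$ draws is Maurey's device \cite{Pisier}, and it gives dimension-free errors of order $1/k$ in polynomial optimization \cite{dKLS} and for smooth functionals of measures \cite{CST}. The resulting grid is the simplex-lattice design of Scheff\'e \cite{Scheffe}, whose optimality has been examined for low-degree polynomial models since Kiefer \cite{Kiefer}. Separately, risks that decrease by steps as $n$ crosses powers of $d$ have been found for kernel methods on the sphere \cite{GMMM}, and high-dimensional minimax results are available for ellipsoids on the sphere \cite{LDZL} and on the Johnson graph \cite{Biau}. Those results rest on an orthogonal decomposition under a uniform design. No such decomposition describes a class defined by pointwise bounds on derivatives.

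The present paper settles the comparison of procedures on the simplex in high dimension, for the sup-norm loss and Gaussian errors, with every design and every estimator admitted as a competitor. If the second derivatives along the edges are bounded by $L$, then, as $d\to\infty$, the minimax risk descends the staircase
\[
L/4,\quad L/8,\quad L/12,\quad\dots,
\]
and the $k$th step is reached when $n$ passes $d^k\log d$. The exact asymptotic risk is also found when $n$ is superpolynomial and subexponential in $d$. In both regimes, the optimum is attained by Bernstein polynomials on Scheff\'e's design, although these polynomials are known for converging slowly.

The upper bounds are a short consequence of the theory of axial convexity \cite{Sauer}. The contribution lies in the matching lower bounds and in what they imply about optimal designs. No exact constant is claimed in the transition windows $n\asymp d^k\log d$, or when $n$ is exponential in $d$.

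Section~\ref{sec:def} introduces the estimator and the function classes, and Section~\ref{sec:ass} lists and discusses the assumptions. Section~\ref{sec:main} contains the main results. Their consequences for Dirichlet-kernel estimators are drawn in Section~\ref{sec:comp}. Proofs are collected in Appendix~\ref{app:proofs}, and the lemmas that they use, including the two extremal constructions, are in Appendix~\ref{app:lemmas}.

\section{Definitions and notations}\label{sec:def}

Let $D=d+1$ be the number of components and write $[D]=\{1,\dots,D\}$. In barycentric coordinates, the simplex is
\[
\Sd=\{\bb s\in[0,1]^D:s_1+\dots+s_D=1\},
\]
with vertices $\bb e_1,\dots,\bb e_D$. A design is a list $\mathcal X=(\bb x_1,\dots,\bb x_n)$ of points of $\Sd$, with repetitions allowed. The observations are
\begin{equation}\label{eq:model}
Y_i=m(\bb x_i)+\varepsilon_i,\qquad i\in[n].
\end{equation}

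For $k\in\N$, Scheff\'e's lattice $\Lambda_k$ consists of the points of $\Sd$ whose coordinates are multiples of $1/k$. It has $N_k=\binom{d+k}{k}$ points. If $k\bb\xi_{\bb s}$ is multinomial with parameters $k$ and $\bb s$, the Bernstein polynomial of a function $g$ is $B_kg(\bb s)=\EE g(\bb\xi_{\bb s})$. Given $n\ge N_k$, observe each $\bb x\in\Lambda_k$ exactly $\lfloor n/N_k\rfloor$ times, leave the remaining runs unused, and let $\bar Y(\bb x)$ be the mean response at $\bb x$. The Bernstein estimator is
\[
\hat m_{n,k}(\bb s)=\sum_{\bb x\in\Lambda_k}\bar Y(\bb x)\,\PP(\bb\xi_{\bb s}=\bb x).
\]
Let $\kappa_{\bb s,b}$ be the Dirichlet density with parameters $s_j/b+1$, $j\in[D]$. The probability above equals $\kappa_{\bb x,1/k}(\bb s)\,k!/(d+k)!$, so that
\begin{equation}\label{eq:transposed}
\hat m_{n,k}(\bb s)=\frac{\sum_iY_i\,\kappa_{\bb x_i,b}(\bb s)}{\sum_i\kappa_{\bb x_i,b}(\bb s)},\qquad b=1/k.
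\end{equation}
The D-NW estimator is the same ratio with $\kappa_{\bb s,b}(\bb x_i)$ in place of $\kappa_{\bb x_i,b}(\bb s)$.

A continuous function $g$ on $\Sd$ is \emph{axially convex} if $t\mapsto g\{\bb s+t(\bb e_i-\bb e_j)\}$ is convex on its domain for all $\bb s\in\Sd$ and $i\ne j$. For $L>0$ and $r\in(1,2]$, set
\[
\varphi(x)=\frac{Lx^r}{2r(r-1)},\qquad\Phi(\bb s)=\sum_{j=1}^D\varphi(s_j),\qquad
\FF=\{m:\Phi+m\text{ and }\Phi-m\text{ are axially convex}\}.
\]
For smooth $m$, membership in $\FF$ means that
\begin{equation}\label{eq:class}
\Big|\frac{\rd^2}{\rd t^2}\,m\{\bb s+t(\bb e_i-\bb e_j)\}\Big|_{t=0}\le\frac L2\,(s_i^{r-2}+s_j^{r-2}),\qquad i\ne j.
\end{equation}
The main case is $r=2$, where the right-hand side is $L$. The constants that appear in the results are
\[
\gamma_k=k\varphi(1/k)=\frac{Lk^{1-r}}{2r(r-1)},\qquad k\in(0,\infty).
\]
In particular, $\gamma_k=L/(4k)$ when $r=2$.

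The minimax risk for a given design and the minimax risk for the best design are
\[
R(\mathcal X)=\inf_{\hat m}\sup_{m\in\FF}\EE\|\hat m-m\|_\infty,\qquad R_{n,d}=\inf_{\mathcal X}R(\mathcal X).
\]
Here $\hat m$ ranges over all estimators and $\|\cdot\|_\infty$ is the supremum norm on $\Sd$.

Limits are taken along arbitrary sequences of pairs $(n,d)$ with $d\to\infty$. One writes $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ stays between two positive constants. The letter $C$ stands for constants that do not depend on $n$, $d$ or the design. For a vector $\bb u$, the $k$th largest coordinate is $u_{(k)}$, the subvector indexed by $S$ is $\bb u_S$, and $\pi_\ell(\bb u)=\sum_{|T|=\ell}\prod_{j\in T}u_j$ is the $\ell$th elementary symmetric polynomial. Finally, $\bb z_S=|S|^{-1}\sum_{j\in S}\bb e_j$ is the equal blend of the components in $S$.

\section{Assumptions}\label{sec:ass}

The following conditions are used in Sections~\ref{sec:main} and~\ref{sec:comp}.
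\begin{enumerate}[label=(A\arabic*)]\setlength\itemsep{0em}
\item The function $m$ belongs to $\FF$, where $L>0$ and $r\in(1,2]$ are fixed. \label{A1}
\item The errors are independent and $\varepsilon_i\sim\mathcal N\{0,\sigma^2(\bb x_i)\}$, where the function $\sigma$ takes its values in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. \label{A2}
\item One has $d\to\infty$ and $\log n=\oo(d)$. \label{A3}
\end{enumerate}

Assumption~\ref{A1} limits the curvature of the response when one component is substituted for another. It treats all components alike and imposes neither sparsity nor additivity. For $r=2$, it is the usual smoothness condition up to an absolute factor. Indeed, in the free coordinates $s_1,\dots,s_d$, Eq.~\eqref{eq:class} holds if all second-order partial derivatives are bounded by $L/4$, and it implies that they are bounded by $3L/2$. For $r<2$, the curvature may blow up near the boundary, as it does for diversity indices such as $\sum_js_j^r$.

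Assumption~\ref{A2} allows for heteroscedasticity. Normality is needed for the lower bounds, which hold even if $\sigma$ is known. The upper bounds only use sub-Gaussian tails.

Assumption~\ref{A3} describes the high-dimensional regime. It is complementary to the conditions $b\to0$ and $n^{-1/d}=\oo(b)$ of \cite{DGKKO}, which force $d=\oo(\log n)$. Remark~\ref{rem:range} shows that it cannot be dropped.

\section{Main results}\label{sec:main}

The first result is nonasymptotic. Its bound on the bias does not involve $d$.

\begin{proposition}[Bias and risk]\label{prop:upper}
Suppose that Assumptions~\ref{A1}--\ref{A2} hold. For all $d,k\in\N$ and $\bb s\in\Sd$,
\[
\sup_{m\in\FF}|B_km(\bb s)-m(\bb s)|=B_k\Phi(\bb s)-\Phi(\bb s)\le\gamma_k.
\]
Moreover, for every $n\ge N_k$,
\[
\sup_{m\in\FF}\EE\|\hat m_{n,k}-m\|_\infty\le\gamma_k+2\sigma_+\{N_k\log(2N_k)/n\}^{1/2}.
\]
\end{proposition}

The next theorem states that no design and no estimator improves on the constant $\gamma_k$, even with almost $d$ times as many observations.

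\begin{theorem}[Polynomial sample sizes]\label{thm:stair}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and fix $k\in\N$. If
\[
\frac n{d^k\log d}\to\infty\qquad\text{and}\qquad\frac n{d^{k+1}\log d}\to0,
\]
then $R_{n,d}\to\gamma_k$, and the maximal risk of $\hat m_{n,k}$ has the same limit. In particular, $R_{n,d}\to L/(4k)$ when $r=2$.
\end{theorem}

This determines the order of the number of observations needed for a prescribed accuracy.

\begin{corollary}[Required sample size]\label{cor:size}
Suppose that Assumptions~\ref{A1}--\ref{A2} hold. Fix $\delta>0$ with $\delta\notin\{\gamma_1,\gamma_2,\dots\}$, and let $k$ be the least positive integer such that $\gamma_k<\delta$. Then, as $d\to\infty$,
\[
\min\{n:R_{n,d}\le\delta\}\asymp d^k\log d.
\]
When $r=2$, the exponent is $k=\lceil L/(4\delta)\rceil$.
\end{corollary}

For fixed $k$ and large $d$, nearly all the points of $\Lambda_k$ are equal blends of $k$ components. The following result shows that such points cannot be dispensed with.

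\begin{theorem}[Structure of optimal designs]\label{thm:design}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and fix $k\in\N$ and $\eta\in[0,1/k)$. For a design $\mathcal X$, let $n_\eta$ be the number of indices $i$ such that $\bb x_i$ has at least $k$ coordinates strictly larger than $1/k-\eta$. If $n=\oo(d^{k+1}\log d)$ and $n_\eta=\oo(d^k\log d)$, then
\[
\liminf R(\mathcal X)\ge\gamma_k+L\eta^2/8.
\]
\end{theorem}

\begin{remark}
A point counted by $n_\eta$ lies within $\ell^1$ distance $2k\eta$ of some $\bb z_S$ with $|S|=k$. Hence any sequence of designs that attains the limit in Theorem~\ref{thm:stair} places at least a constant multiple of $d^k\log d$ runs within any prescribed distance of the equal blends of $k$ components.
\end{remark}

When $n$ grows faster than every power of $d$, consecutive steps become asymptotically equal and a single formula emerges. Set
\[
k^\star=\frac{\log n}{\log(d/\log n)},\qquad k_n=\max\{k\in\N:N_k\le n/(\log n)^4\}.
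\]

\begin{theorem}[Superpolynomial sample sizes]\label{thm:super}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and that $\log n/\log d\to\infty$. Then $R_{n,d}\sim\gamma_{k^\star}$, and the maximal risk of $\hat m_{n,k_n}$ is also equivalent to $\gamma_{k^\star}$. In particular, when $r=2$,
\[
R_{n,d}\sim\frac L4\,\frac{\log(d/\log n)}{\log n}.
\]
\end{theorem}

\begin{remark}
In Theorems~\ref{thm:stair} and~\ref{thm:super}, the order of the lattice depends only on the sizes of $n$ and $d$. One procedure is therefore asymptotically exactly minimax for all $L$, $r$ and $\sigma$ at once, without cross-validation.
\end{remark}

\begin{remark}\label{rem:range}
The Bernstein estimator ceases to be exactly optimal at exponential sample sizes. Take $r=2$, $k/D\to c\in(0,1/2)$ and $n=d^4N_k$. Round $\bb s$ to $\Lambda_k$ by the pivotal method \cite{DT}. That is, as long as two coordinates of $k\bb s$ are not integers, make a mean-zero move in the corresponding edge direction until one of them reaches an adjacent integer. Use the law of the end point $\bb\zeta$ in place of the multinomial weights. If $f_j$ is the fractional part of $ks_j$, axial convexity bounds the bias by
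\[
\EE\Phi(\bb\zeta)-\Phi(\bb s)=\frac L{4k^2}\sum_jf_j(1-f_j)\le\gamma_k(1-k/D),
\]
because $\sum_jf_j\le k\le D/2$. The stochastic error is $\OO(d^{-3/2})=\oo(\gamma_k)$. In contrast, $N_\ell\le n$ forces $\ell\le k+\OO(\log d)$, so the maximal bias $\gamma_\ell(1-1/D)$ of $\hat m_{n,\ell}$ is at least $\{1-\oo(1)\}\gamma_k$.
\end{remark}

In observational studies, the design is not chosen. Suppose that the $\bb x_i$ are drawn independently from an unknown law $P$ on $\Sd$, and that Assumption~\ref{A2} holds conditionally on them. Fix $B\ge\gamma_1$ and define
\[
Q_{n,d}=\inf_{\hat m}\ \sup_P\ \sup_{m\in\FF,\,\|m\|_\infty\le B}\Big\{\EE\int(\hat m-m)^2\,\rd P\Big\}^{1/2}.
\]

\begin{theorem}[Random design]\label{thm:random}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold.
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] If $\log n/\log d\to\infty$, then $Q_{n,d}\sim\gamma_{k^\star}$.
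\item[(ii)] If $k\in\N$ is fixed, $n/d^k\to\infty$ and $n/d^{k+1}\to0$, then
\[
\gamma_k-2r^2\gamma_k^2/L\le\liminf Q_{n,d}\le\limsup Q_{n,d}\le\gamma_k.
\]
\end{itemize}
The upper bounds are achieved by truncated least squares over the polynomials of degree at most $k_n$ and $k$, respectively.
\end{theorem}

For $r=2$, the two bounds in (ii) differ by the factor $1-2/k$. The exact limit is left open in that case.

\section{Comparison with the Dirichlet-kernel estimators}\label{sec:comp}

The theory of the D-GM, D-NW and D-LL estimators is built on designs that spread over the simplex according to a density. In high dimension, random designs of this kind never get past the first step of the staircase, whatever estimator is used.

\begin{proposition}[Space-filling designs]\label{prop:filling}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold. Let the design points be drawn at random, in such a way that the average of their marginal laws has a density bounded by $e^{\oo(d)}$ with respect to the uniform distribution on $\Sd$. Then $\PP\{R(\mathcal X)\ge\gamma_1-\delta\}\to1$ for every $\delta>0$.
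\end{proposition}

This covers independent uniform points, as well as one uniform point in each cell of an equal-volume partition. With subexponentially many such points, one does no better than by linear interpolation between the $D$ pure components. The reason is that the uniform distribution ignores all compositions in which some component has a non-negligible share. For the same reason, the sup-norm and the least favorable $L^2(P)$ norm are used here in place of the integrated squared error with respect to Lebesgue measure.

The D-NW and D-LL estimators cannot simply be run on the optimal design either. If $k\le d$ and $\bb s$ is an interior point, then $\kappa_{\bb s,b}(\bb x)=0$ for every $\bb x\in\Lambda_k$, so both are undefined. The interchange of arguments in Eq.~\eqref{eq:transposed} is what allows observations on low-dimensional faces to inform the interior.

\appendix

\section{Proofs of the main results}\label{app:proofs}

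Two properties of $\varphi$ are used repeatedly: $\varphi''$ is nonincreasing, and $\varphi''\ge L/2$ on $(0,1]$.

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $I_1,\dots,I_k$ be independent with $\PP(I_\ell=j)=s_j$, and put
\[
\bb U_\ell=k^{-1}\{\bb e_{I_1}+\dots+\bb e_{I_\ell}+(k-\ell)\bb s\},\qquad0\le\ell\le k.
\]
Then $\bb U_0=\bb s$, and $\bb U_k$ has the law of $\bb\xi_{\bb s}$. Conditionally on $I_1,\dots,I_{\ell-1}$, one has $\bb U_{\ell-1}=\bb a+\bb s/k$ and $\bb U_\ell=\bb a+\bb e_{I_\ell}/k$ for a fixed nonnegative vector $\bb a$. By Lemma~\ref{lem:jensen}, $\EE g(\bb U_\ell)$ is thus nondecreasing in $\ell$ for every axially convex $g$, so that $B_kg\ge g$. Taking $g=\Phi\pm m$ gives $|B_km-m|\le B_k\Phi-\Phi$, with equality for $m=\Phi\in\FF$.

Next, by convexity of $\varphi$, the conditional mean of $\Phi(\bb U_\ell)-\Phi(\bb U_{\ell-1})$ satisfies
\[
\sum_j\big\{s_j\varphi(a_j+\tfrac1k)+(1-s_j)\varphi(a_j)-\varphi(a_j+\tfrac{s_j}k)\big\}
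\le\sum_js_j\big\{\varphi(a_j+\tfrac1k)-\varphi(a_j)-\tfrac1k\varphi'(a_j)\big\}.
\]
Each expression in braces on the right is at most $\varphi(1/k)$, because $\varphi''$ is nonincreasing. Summing over $\ell$ yields $B_k\Phi-\Phi\le\gamma_k$.

Finally, $\|\hat m_{n,k}-B_km\|_\infty\le\max_{\bb x\in\Lambda_k}|\bar Y(\bb x)-m(\bb x)|$. This is the maximum modulus of $N_k$ centered Gaussian variables with variances at most $2\sigma_+^2N_k/n$. Its mean is therefore at most $2\sigma_+\{N_k\log(2N_k)/n\}^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

Fano's inequality (see, e.g., \cite[Section~2.7]{Tsybakov}) is used in the following form. If $m_1,\dots,m_M\in\FF$ are pairwise at sup-norm distance at least $2w$ and $m_0$ is any function, then
\begin{equation}\label{eq:fano}
R(\mathcal X)\ge w\Big(1-\frac{\Delta+\log2}{\log M}\Big),\qquad
\Delta=\frac1{2\sigma_-^2M}\sum_{a=1}^M\sum_{i=1}^n\{m_a(\bb x_i)-m_0(\bb x_i)\}^2.
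\end{equation}

Fix $\delta>0$, and let $K$ and $W$ be given by Lemma~\ref{lem:extremal}. Neither depends on $d$. Set $M=\lfloor D/K\rfloor$ and $w=W(1/K,\dots,1/K)$. Given disjoint sets $S_1,\dots,S_M\subseteq[D]$ of size $K$, define
\[
m_0(\bb s)=\sum_{a=1}^MW(\bb s_{S_a}),\qquad m_a(\bb s)=m_0(\bb s)-2W(\bb s_{S_a}),\qquad a\in[M].
\]
The restriction of an edge direction to a block $S_a$ is zero, a signed coordinate vector, or a difference of two coordinate vectors. By Lemma~\ref{lem:extremal}(i), $\Phi\pm m_a$ is thus a sum of axially convex functions, so $m_a\in\FF$. Since $W(\bb 0)=0$, one has $m_a(\bb z_{S_a})=-w$ and $m_{a'}(\bb z_{S_a})=w$ for $a'\ne a$. The separation required in Eq.~\eqref{eq:fano} follows.

It remains to choose the blocks. Let them be cut from a uniformly random permutation of $[D]$. A given set of size $\ell$ is contained in $S_a$ with probability at most $(K/D)^\ell$. Hence, for every $\bb x\in\Sd$,
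\[
\EE\pi_\ell(\bb x_{S_a})\le(K/D)^\ell\pi_\ell(\bb x)\le(K/D)^\ell.
\]
Apply Lemma~\ref{lem:extremal}(ii), using $\pi_k$ for the design points counted by $n_\eta$ and $\pi_{k+1}$ for the others. This gives
\[
\EE\Delta\le C\,(n_\eta d^{-k}+nd^{-k-1})=\oo(\log d).
\]
Some choice of the blocks therefore has $\Delta=\oo(\log M)$. By Eq.~\eqref{eq:fano} and Lemma~\ref{lem:extremal}(iii), $\liminf R(\mathcal X)\ge w\ge\gamma_k+L\eta^2/8-\delta$. Let $\delta\to0$ to conclude. \qed

\subsection{Proofs of Theorem~\ref{thm:stair} and Corollary~\ref{cor:size}}

For fixed $k$, one has $N_k\log(2N_k)\asymp d^k\log d$. Both upper bounds thus follow from Proposition~\ref{prop:upper}. No point of $\Sd$ has $k$ coordinates strictly larger than $1/k$, so $n_0=0$ for every design. Theorem~\ref{thm:design} with $\eta=0$, applied to nearly optimal designs, shows that
\begin{equation}\label{eq:lower}
n=\oo(d^{k+1}\log d)\quad\Longrightarrow\quad\liminf R_{n,d}\ge\gamma_k.
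\end{equation}
This proves Theorem~\ref{thm:stair}.

For the lower bound in the corollary, suppose that $R_{n,d}\le\delta$ along a sequence with $n=\oo(d^k\log d)$. If $k\ge2$, this contradicts Eq.~\eqref{eq:lower} at order $k-1$, since $\gamma_{k-1}>\delta$. If $k=1$, use Eq.~\eqref{eq:fano} with $m_0=0$ and $m_a(\bb s)=4\delta s_a$ for $a\in[D]$. Then $w=2\delta$ and $\Delta\le Cn/D=\oo(\log d)$, so $\liminf R_{n,d}\ge2\delta$, which is again a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:super}}

With $A=d/\log n\to\infty$, one has $d/k^\star=A\log A$. Moreover, $k^\star\to\infty$, and $k^\star\le\log n$ eventually. It follows that $\gamma_{k^\star}\ge\gamma_1/\log n$ eventually and that, for fixed $t,c>0$,
\begin{equation}\label{eq:count}
k\sim tk^\star\quad\Longrightarrow\quad k\log(cd/k)\sim t\log n.
\end{equation}

Take $t<1$ and $k=\lfloor tk^\star\rfloor$. Then $N_k\le(2ed/k)^k=n^{t+\oo(1)}$, so $k_n\ge k$ eventually. As $t<1$ is arbitrary, $\gamma_{k_n}\le\{1+\oo(1)\}\gamma_{k^\star}$. At order $k_n$, the stochastic term in Proposition~\ref{prop:upper} is $\OO\{(\log n)^{-3/2}\}=\oo(\gamma_{k^\star})$. This proves the upper bound.

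Now fix $t>1$ and an integer $J\ge2$. Apply Lemma~\ref{lem:bumps} with $k=\lceil tk^\star\rceil$ and $K=Jk=\oo(d)$. By Eq.~\eqref{eq:count} and the fact that $\gamma_k\to0$,
\begin{equation}\label{eq:family}
|\mathcal A|\ge n^{t+\oo(1)},\qquad h\ge\{t^{1-r}(1-J^{1-r})+\oo(1)\}\,\gamma_{k^\star}.
\end{equation}
Eventually $|\mathcal A|>n$, so that, for any design, some $w_S$ vanishes at all the design points. The functions $\pm w_S\in\FF$ then give the data the same law, and they differ by $2h$ at $\bb z_S$. Hence $R_{n,d}\ge h$. Let $t\to1$ and $J\to\infty$ to conclude. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

Theorem~1 of \cite{MVZ} states the following for independent and identically distributed pairs $(\bb X_i,Y_i)$ with $\EE(Y^2\mid\bb X)\le v^2$. The least squares estimator over an $N$-dimensional linear space $\mathcal G$ of functions, truncated to $[-v,v]$, satisfies
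\[
\EE\int(\hat m-m)^2\,\rd P\le\inf_{g\in\mathcal G}\int(g-m)^2\,\rd P+\frac{8v^2N}{n+1}.
\]
Take $v^2=B^2+\sigma_+^2$, and let $\mathcal G$ be the space of polynomials of degree at most $k$ on $\Sd$. It has dimension $N_k$ and contains $B_km$. Proposition~\ref{prop:upper} gives $Q_{n,d}^2\le\gamma_k^2+CN_k/n$. The upper bound in (ii) follows, and so does the one in (i) upon taking $k=k_n$.

For the lower bounds, use Lemma~\ref{lem:bumps}. Let $P$ be uniform on $\{\bb z_S:S\in\mathcal A\}$, and let $m=\sum_S\omega_Sw_S$ with independent uniform signs $\omega_S$. Then $m\in\FF$, $\|m\|_\infty\le B$ and $m(\bb z_S)=\omega_Sh$. If $\bb z_S$ is not sampled, then $\omega_S$ remains uniform given the data. Therefore,
\[
Q_{n,d}^2\ge h^2(1-1/|\mathcal A|)^n\ge h^2(1-n/|\mathcal A|).
\]
Part (i) now follows from Eq.~\eqref{eq:family}. For part (ii), keep $K$ fixed, so that $n/|\mathcal A|\to0$, and then let $K\to\infty$. \qed

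\subsection{Proof of Proposition~\ref{prop:filling}}

Fix $\eta\in(0,1)$. Under the uniform distribution, the first coordinate exceeds $\eta$ with probability $(1-\eta)^d$. The probability that this happens for some design point is thus at most $ne^{\oo(d)}(1-\eta)^d$, which tends to zero. Outside this event, the function
\[
m(\bb s)=\int_0^{s_1}\{\varphi'(t)-\varphi'(\eta)\}_+\,\rd t
\]
vanishes on the design. Since $\pm m\in\FF$, one gets $R(\mathcal X)\ge m(\bb e_1)$. This value tends to $\varphi(1)=\gamma_1$ as $\eta\to0$. \qed

\section{Technical lemmas}\label{app:lemmas}

The first lemma is Jensen's inequality for axially convex functions. Results of this type are classical \cite{Sauer}, and a proof is included for completeness.

\begin{lemma}\label{lem:jensen}
Let $g$ be axially convex, and let $\bb a\in[0,1]^D$ and $t>0$ satisfy $\sum_ja_j+t=1$. Then $g(\bb a+t\bb s)\le\sum_js_j\,g(\bb a+t\bb e_j)$ for all $\bb s\in\Sd$.
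\end{lemma}

\begin{proof}
Use induction on the number of nonzero coordinates of $\bb s$. The claim is trivial at a vertex. If $s_i,s_j>0$, then $\bb s$ is a convex combination of $\bb s+s_j(\bb e_i-\bb e_j)$ and $\bb s-s_i(\bb e_i-\bb e_j)$, both of which have fewer nonzero coordinates. On the segment joining them, the left-hand side is convex and the right-hand side is affine.
\end{proof}

The second lemma constructs a function of $K$ components that reaches the height $\gamma_k$ while being nearly invisible at blends of $k$ components. Let
\[
\mathcal T_K=\{\bb u\in[0,1]^K:u_1+\dots+u_K\le1\},
\]
and call the directions $\bb e_i$ and $\bb e_i-\bb e_j$ of $\mathbb R^K$ \emph{admissible}. For $r=2$, the function $V_0$ in the proof is proportional to the variance of the optimal resampling scheme of \cite{FC}. Equivalently, it is proportional to the difference between the squared $k$-support norm of \cite{AFS} and the squared Euclidean norm. Neither fact is needed below.

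\begin{lemma}\label{lem:extremal}
Let $k\in\N$, $\eta\in[0,1/k)$ and $\delta>0$. There exist $K>k$, a constant $C$ and a smooth function $W\ge0$ on $\mathcal T_K$ such that:
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] both functions $\sum_j\varphi(u_j)\pm W(\bb u)$ are convex in every admissible direction;
\item[(ii)] $W^2\le C\pi_k$ on $\mathcal T_K$, and $W^2(\bb u)\le C\pi_{k+1}(\bb u)$ whenever $u_{(k)}\le1/k-\eta$;
\item[(iii)] $W(1/K,\dots,1/K)\ge\gamma_k+L\eta^2/8-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Two auxiliary functions.} For a small $\theta>0$, define $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and $\psi''=(1-\theta)\min(\varphi'',1/\theta)$. Then $\psi''$ is bounded, continuous, positive and nonincreasing. On $(0,1]$, one has $\psi''\ge(1-\theta)L/2$ and $\varphi''-\psi''\ge\theta L/2$. Write $\Psi(\bb u)=\sum_j\psi(u_j)$.

Choose $t_0\in(1/k-\eta,1/k)$ if $\eta>0$, and $t_0=1/k$ if $\eta=0$. Set $\beta_0=0$ and $\beta_1(t)=(t-t_0)_+/2$. For $p\in\{0,1\}$, define
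\[
A_p(\bb u,t)=\sum_{j=1}^K\min(u_j,t)-kt+\beta_p(t),\qquad
G_p(\bb u,\tau)=\int_0^\tau\psi''(t)A_p(\bb u,t)\,\rd t,
\]
and let $V_p(\bb u)=\sup_{\tau\ge0}G_p(\bb u,\tau)\ge0$. Observe that
\[
A_p(\bb u,t)=\min_{H\subseteq[K]}\Big\{\sum_{j\notin H}u_j-(k-|H|)\,t+\beta_p(t)\Big\}.
\]
The terms with $|H|\ge k$ are nonnegative. Each term with $|H|<k$ is nonnegative at $t=0$ and has slope at most $-1/2$ in $t$, so it has a unique zero. Let $\tau_p(\bb u)$ be the smallest of these zeros. Then $A_p(\bb u,t)\ge0$ exactly when $t\le\tau_p(\bb u)$, whence $V_p(\bb u)=G_p\{\bb u,\tau_p(\bb u)\}$.

The function $\tau_p$ is continuous. For an admissible direction $\bb v$, one has $|\sum_{j\notin H}v_j|\le1$ for all $H$, so $y\mapsto\tau_p(\bb u+y\bb v)$ is $2$-Lipschitz.

\emph{Step 2: The functions $\Psi\pm V_p$ are convex in admissible directions.} One has
\[
\frac{\partial}{\partial u_j}G_p(\bb u,\tau)=\{\psi'(\tau)-\psi'(u_j)\}_+.
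\]
Hence $\Psi+G_p(\cdot,\tau)$ is a sum of univariate functions with nondecreasing derivatives $\max\{\psi'(\tau),\psi'(u_j)\}$. Being a supremum of convex functions, $\Psi+V_p$ is convex.

For the other sign, note that $V_p(\bb u')-V_p(\bb u)$ lies between the values of $G_p(\bb u',\tau)-G_p(\bb u,\tau)$ at $\tau=\tau_p(\bb u)$ and at $\tau=\tau_p(\bb u')$. Since $\tau_p$ is continuous, $V_p$ is continuously differentiable, with partial derivatives
\[
a_j=\{\psi'(\tau_p)-\psi'(u_j)\}_+.
\]
Along a line with admissible direction $\bb v$, each $a_j$ is Lipschitz, and its derivative $a_j'$ vanishes almost everywhere on $\{a_j=0\}$. Where $a_j>0$, one has $u_j<\tau_p$ and thus $\psi''(\tau_p)\le\psi''(u_j)$. There, for $v_j=\pm1$,
\[
v_ja_j'=v_j\psi''(\tau_p)\,\tau_p'-\psi''(u_j)\le2\psi''(\tau_p)-\psi''(u_j)\le\psi''(u_j)
\]
almost everywhere. Summing over $j$ shows that $\Psi-V_p$ is convex along the line.

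\emph{Step 3: Values.} If $\bb u$ has at most $k$ nonzero coordinates, then $A_0(\bb u,\cdot)\le0$, so $V_0(\bb u)=0$. At $\bb c=(1/K,\dots,1/K)$, one has $A_p(\bb c,t)=(1-kt)-(1-Kt)_+ +\beta_p(t)$. Taylor's formula then gives
\begin{equation}\label{eq:center}
V_p(\bb c)\ge G_p(\bb c,1/k)\ge k\psi(1/k)-K\psi(1/K)+p\,(1-\theta)L(1/k-t_0)^2/8.
\end{equation}
Note that $k\psi(1/k)\to\gamma_k$ as $\theta\to0$, and that $K\psi(1/K)\le\gamma_K\to0$ as $K\to\infty$. From now on, $p=0$ if $\eta=0$ and $p=1$ if $\eta>0$. Fix $\theta$, $K$ and $t_0$ so that the right-hand side of Eq.~\eqref{eq:center} exceeds $\gamma_k+L\eta^2/8-\delta/2$.

\emph{Step 4: Smoothing.} Let $B_Ng(\bb u)=\EE g(\bb\zeta/N)$ now denote the Bernstein operator on $\mathcal T_K$. Here $\bb\zeta$ lists the first $K$ counts of a multinomial vector with $N$ trials and probabilities $u_1,\dots,u_K,1-\sum_ju_j$. The second derivative of $B_Ng$ in the direction $\bb e_i-\bb e_j$ is
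\begin{equation}\label{eq:second}
N(N-1)\,\EE\Big\{g\Big(\frac{\bb\zeta'+2\bb e_i}N\Big)-2g\Big(\frac{\bb\zeta'+\bb e_i+\bb e_j}N\Big)+g\Big(\frac{\bb\zeta'+2\bb e_j}N\Big)\Big\},
\end{equation}
where $\bb\zeta'$ is based on $N-2$ trials. For the direction $\bb e_i$, replace $\bb e_j$ by $\bb 0$. By Step~2, the functions $B_N\Psi\pm B_NV_p$ are therefore convex in admissible directions.

Moreover, $B_N\Psi(\bb u)=\sum_j\psi_N(u_j)$, where $\psi_N$ is the univariate Bernstein polynomial of $\psi$, and $\psi_N''\to\psi''$ uniformly on $[0,1]$. For large $N$, it follows that
\begin{equation}\label{eq:slack}
\sum_j\varphi(u_j)\pm B_NV_p(\bb u)\ \text{ has second derivative at least }\theta L/4\text{ in admissible directions.}
\end{equation}
Also, $V_0(\bb\zeta/N)=0$ unless $\bb\zeta$ has at least $k+1$ nonzero coordinates, in which case $\pi_{k+1}(\bb\zeta)\ge1$. Hence
\begin{equation}\label{eq:small}
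0\le B_NV_0(\bb u)\le\|V_0\|_\infty\,\EE\pi_{k+1}(\bb\zeta)\le\|V_0\|_\infty N^{k+1}\pi_{k+1}(\bb u).
\end{equation}
Since $\pi_{k+1}\le\pi_k$ on $\mathcal T_K$ and $B_NV_0\to V_0$ uniformly, the choice $W=B_NV_0$ with $N$ large proves the lemma for $\eta=0$.

\emph{Step 5: The case $\eta>0$.} Consider the compact subsets
\[
\mathcal K_1=\{\bb u:\tau_0(\bb u)\ge t_0\},\qquad
\mathcal K_0=\{\bb u:\pi_{k+1}(\bb u)=0,\ u_{(k)}\le1/k-\eta\}
\]
of $\mathcal T_K$. On $\mathcal K_0$, letting $H$ index the $k-1$ largest coordinates gives $\tau_0(\bb u)\le u_{(k)}<t_0$. The two sets are thus disjoint. Outside $\mathcal K_1$, one has $\tau_1=\tau_0$ and $V_1=V_0$, because $\beta_1$ vanishes on $[0,t_0]$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near $\mathcal K_1$ and to $0$ near $\mathcal K_0$. Put
\[
W=\chi B_NV_1+(1-\chi)B_NV_0=B_NV_1-(1-\chi)B_N(V_1-V_0).
\]
The support of $1-\chi$ is at positive distance from $\mathcal K_1$. As in Eq.~\eqref{eq:second}, every derivative of order at most two of $B_N(V_1-V_0)$ is the mean of a finite difference of $V_1-V_0$, multiplied by a factor of at most $N^2$. By Hoeffding's inequality, these derivatives tend to zero uniformly on the support of $1-\chi$. Hence $W-B_NV_1\to0$ uniformly, together with its first and second derivatives. For $N$ large, (i) follows from Eq.~\eqref{eq:slack} and (iii) follows from Eq.~\eqref{eq:center}. Fix such an $N$.

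To check (ii), suppose first that $u_{(k)}\le1/k-\eta$. If $\chi(\bb u)=0$, then Eq.~\eqref{eq:small} applies. The remaining such points lie in a compact set on which $\pi_{k+1}$ does not vanish, because the support of $\chi$ misses $\mathcal K_0$. In both cases, $W^2\le C\pi_{k+1}\le C\pi_k$. If instead $u_{(k)}>1/k-\eta$, then $\pi_k(\bb u)\ge(1/k-\eta)^k$, and the boundedness of $W$ suffices.
\end{proof}

The last lemma provides many functions of height close to $\gamma_k$ with disjoint supports. Its bounds are explicit, so $k$ may grow with $d$.

\begin{lemma}\label{lem:bumps}
Let $1\le k<K\le D$ be integers. There exist a family $\mathcal A$ of subsets of $[D]$ of size $K$, a number $h>0$, and functions $w_S:\Sd\to[0,\gamma_k]$ for $S\in\mathcal A$, such that
\[
|\mathcal A|\ge\Big\{\frac{(k+1)D}{eK^2}\Big\}^{k+1},\qquad
w_S(\bb z_S)=h\ge\gamma_k-\gamma_K-2r^2\gamma_k^2/L.
\]
Moreover, the sets $\{w_S>0\}$ are pairwise disjoint, and $\sum_S\omega_Sw_S\in\FF$ for all $\omega_S\in[-1,1]$.
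\end{lemma}

\begin{proof}
Let $\mathcal A$ be a maximal family of sets of size $K$ whose pairwise intersections have at most $k$ elements. By maximality, every set of size $K$ shares at least $k+1$ elements with some member of $\mathcal A$. A uniformly random set does so with a given member with probability at most
\[
\binom K{k+1}\Big(\frac KD\Big)^{k+1}\le\Big\{\frac{eK^2}{(k+1)D}\Big\}^{k+1}.
\]
The bound on $|\mathcal A|$ follows.

Set $\lambda=2\varphi'(1/k)=2r\gamma_k$, and define
\[
\rho(x)=\int_0^x\{\lambda-\varphi'(t)\}_+\,\rd t,\qquad
q_S(\bb s)=\sum_{j\in S}\rho(s_j)-\lambda+\gamma_k.
\]
Since $\rho(x)\le\lambda x$, one has $q_S\le\gamma_k$. A direct computation gives $q_S(\bb z_S)=\gamma_k-\gamma_K>0$. The concave function $2\rho(x)-\lambda x$ has zero derivative at $x=1/k$, where it takes its maximal value $\lambda/k-2\varphi(1/k)\ge0$. Hence, for distinct $S,S'\in\mathcal A$,
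\[
\sum_{j\in S}\rho(s_j)+\sum_{j\in S'}\rho(s_j)
\le\lambda\sum_{j\in S\cup S'}s_j+|S\cap S'|\,\{\lambda/k-2\varphi(1/k)\}\le2\lambda-2\gamma_k.
\]
That is, $q_S+q_{S'}\le0$, so the sets $\{q_S>0\}$ are pairwise disjoint.

Let $a=\lambda^2/L$. Define $\vartheta(y)=0$ for $y\le0$ and $\vartheta(y)=\int_0^y\min(t/a,1)\,\rd t$ for $y>0$, so that $y-a/2\le\vartheta(y)\le y_+$. The functions $w_S=\vartheta\circ q_S$ and the number $h=\vartheta(\gamma_k-\gamma_K)$ then have the stated bounds and supports.

It remains to control the curvature. Along a line with direction $\bb e_i-\bb e_j$, the derivative $q_S'$ is absolutely continuous, and $|q_S'|\le\lambda$ because $0\le\rho'\le\lambda$. Moreover, $-\Phi''\le q_S''\le0$ almost everywhere, where $\Phi''=\varphi''(s_i)+\varphi''(s_j)\ge L$. Therefore $w_S'$ is absolutely continuous and, almost everywhere,
\[
-\Phi''\le w_S''=\vartheta''(q_S)(q_S')^2+\vartheta'(q_S)\,q_S''\le\lambda^2/a=L\le\Phi''.
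\]
On $\{q_S\le0\}$, the derivative $w_S'$ vanishes, so $w_S''=0$ almost everywhere on that set. By disjointness, $|\sum_S\omega_Sw_S''|\le\Phi''$ almost everywhere on the line. Thus $\sum_S\omega_Sw_S\in\FF$.
\end{proof}

\end{document}
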